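# Variation Bounds and the Exact Complexity of Weakly Coupled Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Mahdavi, Jin and Zhu (2011) bounded the regret of online convex optimization by two quantities: the smoothness of each cost and the variation between consecutive costs. In a game these become the curvature $L$ of a player's cost in its own decision and the strength $\beta\le L$ of its coupling to the opponent. We determine how the two combine. We first give an uncoupled algorithm, using one gradient per round, whose regret in convex-concave games is $O(\sqrt{L\beta})$ after a short initial phase. Its duality gap after $T$ rounds is $O(L/T^2+\sqrt{L\beta}/T)$. We then prove that no first-order method does better, even if it is centralized and randomized. Thus the rate $L/T^2+\beta/T$ known for bilinear coupling is impossible for general coupling. The same construction closes, up to logarithmic factors, the gap between the upper bound of Wang and Li and the lower bound of Zhang, Hong and Zhang for strongly convex-concave problems.

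## 1. Introduction

Two players repeatedly choose $x_t\in\mathcal X$ and $y_t\in\mathcal Y$, where $\mathcal X,\mathcal Y$ are closed convex subsets of the Euclidean unit ball. The first pays $f(x_t,y_t)$ to the second, and each observes only the gradient of its own cost. For $0<\beta\le L$, we call $f$ an *$(L,\beta)$-game* if it is convex in $x$, concave in $y$, and

$$
\begin{aligned}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L\|x-x'\|+\beta\|y-y'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le \beta\|x-x'\|+L\|y-y'\|.
\end{aligned}\tag{1}
$$

Each player faces an online convex optimization problem, with costs $c_t=f(\cdot,y_t)$ or $c_t=-f(x_t,\cdot)$. The regret of a player with decision set $\mathcal P$ and decisions $x_t$ is

$$
\operatorname{regret}(t_0,t_1]=\sum_{t_0<t\le t_1}c_t(x_t)-\min_{u\in\mathcal P}\sum_{t_0<t\le t_1}c_t(u).
$$

Let $\operatorname{gap}(x,y)=\max_{y'}f(x,y')-\min_{x'}f(x',y)$. By Jensen's inequality, the average decisions $(\bar x,\bar y)$ over the interval satisfy

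$$
0\le (t_1-t_0)\operatorname{gap}(\bar x,\bar y)\le \operatorname{regret}^x(t_0,t_1]+\operatorname{regret}^y(t_0,t_1].\tag{2}
$$

Yang et al. (2011) and Chiang et al. (2012) adapted the prox method of Nemirovski (2004) to online learning. Apart from the first gradient, their regret is $O(L+\sqrt{\mathrm{VAR}})$, where $\mathrm{VAR}=\sum_t\max_u\|\nabla c_t(u)-\nabla c_{t-1}(u)\|^2$ is the sequential variation. A main use of such bounds is fast convergence in games, because one player's variation is controlled by the other's movement (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). The term linear in $L$ persists in recent variation bounds (Zhao et al., 2025). It gives a gap of order $L/T$ however weakly the players interact, although players who do not interact at all can reach $L/T^2$. We first recall what is known between these extremes.

### 1.1 Bilinear Coupling

Suppose $f(x,y)=g(x)+x^\top Ay-h(y)$ with $\|A\|\le\beta$. The optimal gap is then of order $L/T^2+\beta/T$ (Chen et al., 2014; Ouyang and Xu, 2021). If $f$ is also $\mu_x$-strongly convex and $\mu_y$-strongly concave, Zhang et al. (2022) proved that accuracy $\epsilon$ requires

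$$
\Omega\Big(\sqrt{\tfrac{L}{\mu_x}+\tfrac{\beta^2}{\mu_x\mu_y}+\tfrac{L}{\mu_y}}\;\log\tfrac1\epsilon\Big)\tag{3}
$$

gradients. This bound is attained for bilinear coupling (Kovalev et al., 2022; Thekumparampil et al., 2022; Jin et al., 2022). In these results the costs of curvature and coupling add.

### 1.2 General Coupling

For general $f$, Wang and Li (2020) gave a centralized method with nested loops that uses

$$
\tilde O\Big(\sqrt{\tfrac{L}{\mu_x}+\tfrac{L\beta}{\mu_x\mu_y}+\tfrac{L}{\mu_y}}\;\log\tfrac1\epsilon\Big)\tag{4}
$$

gradients. By regularization, it gives a gap of $\tilde O(L/T^2+\sqrt{L\beta}/T)$. They also nearly attained (3) for quadratic $f$. The bounds (3) and (4) differ by a factor as large as $\sqrt{L/\beta}$. To our knowledge, it has remained open which one is correct.

We show that (4) is correct: curvature and coupling multiply. We also show that the optimal convex-concave rate is reached, without logarithms, by two players who each run an online algorithm with a variation bound.

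Section 2 presents the algorithm and the lower bound, and Section 3 concludes. Appendix A handles randomized methods. Appendix B extends the algorithm to general-sum games.

## 2. Algorithms and Main Results

Throughout, $c$ and $C$ denote positive absolute constants, which we have not optimized. A *$T$-query method* is a possibly randomized procedure that evaluates $f$ and $\nabla f$ at $T$ adaptively chosen points of $\mathcal X\times\mathcal Y$ and then outputs a point of $\mathcal X\times\mathcal Y$. Theorems 1 and 4 below show that, for $T\ge2$, the best dimension-free guarantee on the expected gap is

$$
\Theta\Big(\frac{L}{T^2}+\frac{\sqrt{L\beta}}{T}\Big).
$$

### 2.1 An Accelerated Prox Method for Weakly Coupled Games

Algorithm 1 runs an accelerated scheme, in the style of Nesterov (2005) and Auslender and Teboulle (2006), on the current cost plus a quadratic centered at an anchor $v_t$. The anchor plays the role of the prox center in Lin et al. (2015), but it moves a little in every round. Gradients are remembered for about $m$ rounds.

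---

**Algorithm 1: Accelerated Prox Method**

1. **Input:** $m\ge2$ and $\ell>0$. Put $\kappa=1/128$ and
$$m_t=\min\{m,2+\kappa t\},\quad \theta_t=1/m_t,\quad \gamma_t=(m_t-1)/m_{t-1},\quad \lambda_t=\ell/m_t.$$
2. **Initialization:** play any $x_0\in\mathcal P$ and observe $g_0=\nabla c_0(x_0)$. Set $v_0=x_0$, $q_0=2g_0$ and $w_0=z_0=\Pi_{\mathcal P}(v_0-q_0/\lambda_0)$.
3. **For** $t=1,2,\dots$:
   - Play $x_t=(1-\theta_t)w_{t-1}+\theta_tz_{t-1}$ and observe $g_t=\nabla c_t(x_t)$.
   - Set $q_t=\gamma_tq_{t-1}+g_t$ and $v_t=v_{t-1}+\kappa\theta_t(z_{t-1}-v_{t-1})$.
   - Set $z_t=\Pi_{\mathcal P}(v_t-q_t/\lambda_t)$ and $w_t=(1-\theta_t)w_{t-1}+\theta_tz_t$.

---

**Theorem 1.** *Let both players of an $(L,\beta)$-game run Algorithm 1 with $m=2\sqrt{L/\beta}$ and $\ell=120L$. For all $1\le t_0<t_1$, each player has*

$$
\operatorname{regret}(t_0,t_1]\le C\Big(\frac L{t_0}+\sqrt{L\beta}\Big).
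$$

*Consequently, for $T\ge2$, the average decisions over $(\lfloor T/2\rfloor,T]$ have gap $O(L/T^2+\sqrt{L\beta}/T)$.*

**Remark:** If the gradients have norm at most $G$, each initial round costs at most $2G$. Taking $t_0=\lceil\sqrt{L/G}\rceil$ bounds the regret over all rounds by $O(G+\sqrt{L(G+\beta)})$.

The proof uses two lemmas that hold for arbitrary cost sequences. In both, the $c_t$ are convex with $L$-Lipschitz gradients on $\mathcal P$, and

$$
\|\nabla c_t(u)-\nabla c_s(u)\|\le\Delta\ \text{ for all }s,t,u,\qquad \ell\ge\max\{4L,m^2\Delta\}.\tag{5}
$$

Let $\tau$ be the first $t\ge1$ with $m_t=m$. For use in Appendix B, we allow $\ell$ to be doubled at the start of any round $t>\tau$. Write $\delta_t=\max_u\|\nabla c_t(u)-\nabla c_{t-1}(u)\|$ and

$$
a_t=w_t-z_t,\quad b_t=w_{t-1}-z_t,\quad s_t=z_t-z_{t-1},\quad d_t=z_t-v_t.
$$

These vectors have norm at most $2$. The updates give

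$$
\begin{gathered}
a_t=(1-\theta_t)b_t,\qquad a_{t-1}=b_t+s_t,\qquad d_t=s_t+(1-\kappa\theta_t)d_{t-1},\\
w_t-w_{t-1}=-\theta_tb_t,\qquad w_t-x_t=\theta_ts_t.
\end{gathered}
$$

With $n_t=q_t+\lambda_td_t$, the optimality condition of the projection is

$$
\langle n_t,u-z_t\rangle\ge0\quad\text{for all }u\in\mathcal P.\tag{6}
$$

Let $B_t(u)=c_t(u)-c_t(x_t)-\langle g_t,u-x_t\rangle$, so that $0\le B_t(u)\le\frac L2\|u-x_t\|^2$. Define $\Gamma_0=2B_0$ and $\Gamma_t=\gamma_t\Gamma_{t-1}+B_t$, and put

$$
R_t=\Gamma_t-m_tc_t+\langle q_t,\cdot\rangle,\qquad E_t=\max_{\mathcal P}\|\nabla R_t\|.
$$

Since $m_t=\gamma_tm_{t-1}+1$, the gradient $\nabla R_t$ is a nonnegative combination of the differences $\nabla c_s-\nabla c_t$ with total weight $m_t$. Also $\nabla R_t=\gamma_t\nabla R_{t-1}+(m_t-1)(\nabla c_{t-1}-\nabla c_t)$. Hence

$$
E_t\le m_t\Delta\le\lambda_t,\qquad E_t\le\gamma_tE_{t-1}+m_t\delta_t.\tag{7}
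$$

By the definition of $R_t$, for all $u,u'\in\mathcal P$,

$$
\Gamma_t(u')-\Gamma_t(u)\le m_t\big(B_t(u')-B_t(u)\big)+\langle m_tg_t-q_t,u'-u\rangle+E_t\|u'-u\|.\tag{8}
$$

Finally, define

$$
\Xi_t=\Gamma_t(w_t)+\langle n_t,a_t\rangle,\qquad \Phi_t=\Xi_t+\tfrac{\lambda_t}2\|a_t\|^2,\qquad U_t(u)=\langle q_t,w_t-u\rangle.
$$

All three summands of $\Phi_t$ are nonnegative.

**Lemma 2.** *For all $t\ge1$ and $u\in\mathcal P$, we have $\Phi_t\le10\lambda_t$, $U_t(u)\le14\lambda_t$, and*

$$
\langle g_t,x_t-w_t\rangle\le2\theta_t\Phi_t+\lambda_t\theta_t\|s_t\|^2+\theta_t^2(E_t+\lambda_t\|d_t\|)\|s_t\|,\tag{9}
$$

$$
m_t\big(c_t(x_t)-c_t(u)\big)\le U_t(u)+39\lambda_t\le53\lambda_t.\tag{10}
$$

*If $\ell$ is not doubled in round $t$, then also*

$$
\Phi_t\le\gamma_t\Phi_{t-1}-\frac{\lambda_t}8\big(\|s_t\|^2+\theta_t\|b_t\|^2\big)+64\kappa^2\lambda_t\theta_t\|d_{t-1}\|^2+\frac{4\theta_tE_t^2}{\lambda_t}.\tag{11}
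$$

**Proof.** Write $\theta,\gamma,\lambda$ for $\theta_t,\gamma_t,\lambda_t$, and note that $\theta\le1/2$. Apply (8) with $u'=w_t$ and $u=w_{t-1}$. Since $m_tB_t(w_t)\le\frac\lambda8\|s_t\|^2$ and $g_t-\theta q_t=(1-\theta)q_t-\gamma q_{t-1}$,

$$
\Gamma_t(w_t)\le\gamma\Gamma_{t-1}(w_{t-1})+\tfrac\lambda8\|s_t\|^2-\langle(1-\theta)q_t-\gamma q_{t-1},b_t\rangle+\theta E_t\|b_t\|.
$$

Substitute $q_j=n_j-\lambda_jd_j$ for $j=t-1,t$. By (6), $\langle n_{t-1},b_t\rangle\le\langle n_{t-1},a_{t-1}\rangle$. Therefore

$$
\Xi_t\le\gamma\Xi_{t-1}+\tfrac\lambda8\|s_t\|^2+(1-\theta)\lambda\langle s_t-\zeta d_{t-1},b_t\rangle+\theta E_t\|b_t\|,
$$

where $\zeta=\frac{m_t\lambda_{t-1}}{m_{t-1}\lambda}-1+\kappa\theta$. Using $2\langle s_t,b_t\rangle=\|a_{t-1}\|^2-\|b_t\|^2-\|s_t\|^2$, we obtain

$$
\Phi_t\le\gamma\Xi_{t-1}+\tfrac{(1-\theta)\lambda}2\|a_{t-1}\|^2-\tfrac\lambda8\|s_t\|^2-\tfrac{\lambda\theta}4\|b_t\|^2+\big(\lambda|\zeta|\|d_{t-1}\|+\theta E_t\big)\|b_t\|.\tag{12}
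$$

Without doubling, $\lambda_{t-1}/\lambda=m_t/m_{t-1}$ and $1\le(m_t/m_{t-1})^2\le1+3\kappa\theta$. Thus

$$
0\le\zeta\le4\kappa\theta,\qquad (1-\theta)\lambda\le\gamma\lambda_{t-1}\le(1-\theta/2)\lambda.
$$

Now (11) follows from (12) and the inequality $X\|b_t\|\le\frac\lambda8\|b_t\|^2+2X^2/\lambda$, applied with $X=4\kappa\lambda\|d_{t-1}\|+E_t$.

We prove $\Phi_t\le10\lambda_t$ by induction. Initially $\Phi_0\le4L\le2\lambda_0$. Without doubling, (7) and (11) give $\Phi_t\le10(1-\theta/2)\lambda+5\theta\lambda=10\lambda$. With doubling, $|\zeta|\le1/2$ and $\Xi_{t-1}\le5\lambda$, so (12) gives $\Phi_t\le5\lambda+2\lambda+3\lambda$. It then follows from (6) that $U_t(u)\le\langle n_t,a_t\rangle+4\lambda\le14\lambda$.

For (9), let $w'=w_t+\theta s_t/2$. The point $w_t$ is a convex combination of points of $\mathcal P$ in which $z_{t-1}$ has weight at least $(1-\theta)\theta_{t-1}\ge\theta/2$. Hence $w'\in\mathcal P$. Apply (8) with $u'=w'$ and $u=w_t$, and use $\Gamma_t(w')\ge0$:

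$$
-\tfrac12\langle g_t,s_t\rangle\le\Gamma_t(w_t)+m_tB_t(w')-\langle q_t,w'-w_t\rangle+\tfrac\theta2E_t\|s_t\|.
$$

By (6), $-\langle q_t,w'-w_t\rangle\le\langle n_t,a_t\rangle+\frac{\lambda\theta}2\|d_t\|\|s_t\|$. Moreover $2B_t(w')\le\frac94L\theta^2\|s_t\|^2\le\lambda\theta\|s_t\|^2$. Multiplying by $2\theta$ proves (9).

In particular, $c_t(x_t)-c_t(w_t)\le\langle g_t,x_t-w_t\rangle\le27\theta\lambda$. The definition of $R_t$ gives

$$
m_t\big(c_t(w_t)-c_t(u)\big)\le\Gamma_t(w_t)+U_t(u)+2E_t\le U_t(u)+12\lambda.
$$

Together these prove (10). ∎

The next lemma is the variation bound. Its negative term has the form used by Syrgkanis et al. (2015).

**Lemma 3.** *Let $\tau\le t_0<t_1$, and suppose $\lambda_t=\lambda$ for $t_0\le t\le t_1$. Put $\mathrm{VAR}=\sum\delta_t^2$ and $\mathrm{MOV}=\sum\|x_t-x_{t-1}\|^2$, with sums over $(t_0,t_1]$. Then*

$$
\operatorname{regret}(t_0,t_1]\le1100\lambda+\frac{225m^3}{\lambda}\mathrm{VAR}-\frac{\lambda m}2\mathrm{MOV}.
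$$

**Proof.** Here $\theta=1/m$ and $\gamma=1-\theta$. Unless indicated otherwise, sums run over $(t_0,t_1]$. Set

$$
D=\lambda\theta\sum\|d_{t-1}\|^2,\quad M=\lambda\sum(\|s_t\|^2+\theta\|b_t\|^2),\quad S=\frac\theta\lambda\sum E_t^2,\quad Z=\theta\sum_{t=t_0}^{t_1}\Phi_t.
$$

Summing (11) gives

$$
Z+M/8\le10\lambda+D/256+4S.\tag{13}
$$

Since $g_t=q_t-\gamma q_{t-1}$,

$$
\langle g_t,w_t-u\rangle=U_t(u)-U_{t-1}(u)+\theta\langle n_{t-1}-\lambda d_{t-1},\,z_{t-1}-u+a_{t-1}+\gamma b_t\rangle.
$$

By (6), the part containing $n_{t-1}$ is at most $2\theta\Phi_{t-1}$. For the other part, the anchor update gives

$$
-\theta\langle d_{t-1},z_{t-1}-u\rangle=\frac{\|v_{t-1}-u\|^2-\|v_t-u\|^2}{2\kappa}-\theta\Big(1-\frac{\kappa\theta}2\Big)\|d_{t-1}\|^2.
$$

Since $\|a_{t-1}+\gamma b_t\|\le\|s_t\|+2\|b_t\|$, we also have

$$
|\langle d_{t-1},a_{t-1}+\gamma b_t\rangle|\le\tfrac14\|d_{t-1}\|^2+5(\|s_t\|^2+\|b_t\|^2).
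$$

Summing, and using $U_{t_1}(u)\le14\lambda$, yields

$$
U_{t_0}(u)+\sum\langle g_t,w_t-u\rangle\le270\lambda+2Z+5M-D/2.
$$

Next, (9), the bound $\|d_t\|\le\|d_{t-1}\|+\|s_t\|$ and Young's inequality give

$$
\sum\langle g_t,x_t-w_t\rangle\le2Z+M+D/4+S/4.
$$

By (13), $4Z+7M\le560\lambda+D/4+224S$. Adding the last three inequalities gives

$$
U_{t_0}(u)+\sum\langle g_t,x_t-u\rangle\le830\lambda+225S-M.
$$

We now bound $S$ and $M$. By (7) and convexity of the square, $E_t^2\le\gamma E_{t-1}^2+m^3\delta_t^2$. Hence $S\le\lambda+m^3\mathrm{VAR}/\lambda$. For every $t>\tau$,

$$
x_t-x_{t-1}=\theta(s_{t-1}-\gamma b_{t-1}),\qquad\text{so}\quad\|x_t-x_{t-1}\|\le4/m.\tag{14}
$$

Using the norm bound for $t=t_0+1$ and the identity afterwards gives $\lambda m\,\mathrm{MOV}\le8\lambda+2M$. Thus, for all $u\in\mathcal P$,

$$
U_{t_0}(u)+\sum\langle g_t,x_t-u\rangle\le1059\lambda+\frac{225m^3}\lambda\mathrm{VAR}-\frac{\lambda m}2\mathrm{MOV}.\tag{15}
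$$

Finally, let $u$ minimize $\sum c_t$. The function $c_{t_0}$ differs from the average of these costs by a $\Delta$-Lipschitz function. Hence $c_{t_0}(x_{t_0})-c_{t_0}(u)\ge-2\Delta\ge-2\lambda/m$. By (10), $U_{t_0}(u)\ge-41\lambda$. The lemma follows from (15) and convexity. ∎

**Proof of Theorem 1.** Condition (5) holds with $\Delta=2\beta$. First let $t_0\ge\tau$, so that $\lambda=60\sqrt{L\beta}$. By (1), each player's variation is at most $\beta^2$ times the other's movement. Also $225m^3\beta^2/\lambda=\ell/4$. Lemma 3 gives

$$
\operatorname{regret}^x\le1100\lambda+\tfrac\ell4\mathrm{MOV}^y-\tfrac\ell2\mathrm{MOV}^x,
$$

and the same inequality with the players exchanged. The two regrets have a nonnegative sum by (2). Therefore $\frac\ell4(\mathrm{MOV}^x+\mathrm{MOV}^y)\le2200\lambda$, and each regret is at most $3300\lambda$.

For $1\le t\le\tau$ we have $m_t\ge\kappa t$, so by (10) round $t$ contributes at most $CL/t^2$. If $t_0<\tau$, split the interval at $\tau$ and sum these contributions. The gap bound follows from (2). ∎

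**Remark:** A player can protect itself against an opponent who deviates. Take $t_0=\tau$ in (15). The maximum of its left side over $u$ is observable, and it never exceeds $3300\lambda$ in self-play. Against any opponent, it bounds the regret up to $41\lambda$. Switching to online gradient descent when it exceeds $3300\lambda$ therefore preserves Theorem 1 and adds only $O(G\sqrt T)$ regret against an adversary.

### 2.2 A Matching Lower Bound

**Theorem 4.** *Let $0<\beta\le L$ and $T\ge1$. Let $\mathcal X=\mathcal Y$ be the unit ball of $\mathbb R^d$, with $d$ sufficiently large in terms of the other parameters. Fix any $T$-query method, and denote its output by $\hat z=(\hat x,\hat y)$.*

*(a) There is an $(L,\beta)$-game on which, with probability at least $1/2$,*

$$
\operatorname{gap}(\hat x,\hat y)\ge c\Big(\frac L{T^2}+\frac{\sqrt{L\beta}}T\Big).
$$

*(b) Let $0<\mu_x,\mu_y\le c\beta$. There is an $(L,\beta)$-game that is $\mu_x$-strongly convex and $\mu_y$-strongly concave, with an interior saddle point $z^*\ne0$, on which, with probability at least $1/2$,*

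$$
\|\hat z-z^*\|\ge c\exp\Big(-CT\sqrt{\frac{\mu_x\mu_y}{L\beta}}\Big)\|z^*\|.
$$

**Remark:** By (2), part (a) shows that the regret bound of Theorem 1 is optimal on $(\lfloor T/2\rfloor,T]$, even for players who share their observations. Part (b) matches the middle term of (4). If either modulus exceeds $c\beta$, that term is dominated by the other two, which already occur in (3). Hence (4) is optimal up to logarithmic factors. Unequal curvatures $L_x,L_y$ can be equalized by rescaling $(x,y)$ to $(\sigma x,y/\sigma)$, which preserves $\beta$ and $\mu_x\mu_y$.

The usual hard instance for the term $\beta/T$ is a chain of bilinear links, in which each query uncovers one link. We separate consecutive links by $\sqrt{L/\beta}$ coordinates of the quadratic chain of Nesterov (2004). A bilinear link would reveal what lies beyond these coordinates at once. We therefore need a link that acts bilinearly near the solution but exerts no force on variables that are still zero.

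**Lemma 5.** *There are an absolute constant $K\ge1$ and a function $\psi(X_1,X_2;Y_1,Y_2)$ on $\mathbb R^4$, with $K$-Lipschitz gradient, such that:*

1. *$\psi(X;Y)=-\psi(Y;X)$.*
2. *$\psi(X;Y)+K(X_1-X_2)^2$ is convex in $X$ for every $Y$.*
3. *At $X=(s,s)$ and $Y=(t,t)$ with $s,t\ge0$, we have $\nabla_X\psi=(t,-t)$ and $\nabla_Y\psi=(-s,s)$. In particular, $\nabla\psi(0)=0$.*
4. *If $X_2=Y_2=0$, then $\partial\psi/\partial X_2=\partial\psi/\partial Y_2=0$.*

Properties 3 and 4 cannot both hold for a function that is twice differentiable at the origin. They would force the mixed derivative in $X_1,Y_1$ to equal both $1$ and $-1$. We use Peano's classical example of a function with unequal mixed derivatives.

**Proof.** Use the coordinates $p=X_1-X_2$, $u=X_2$, $q=Y_1-Y_2$, $v=Y_2$. Define

$$
P(p,q)=pq\,\frac{p^2-q^2}{p^2+q^2},\qquad A(p,q)=\frac{2pq(p^2+3q^2)}{(p^2+q^2)^2},
$$

both zero at the origin. Direct differentiation gives $\partial_pP=-q+pA$. Also define

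$$
h(p,u,q)=pu\Big(1-\frac{u^2}{p^2}\Big)_+^3A(p,q),\qquad h(0,u,q)=0.
$$

The function $P$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz.

The same is true of the gradient of $h$. Indeed, let $p\ne0$ and $k\le2$. The $k$-th derivatives of $A$ are $O(|p|^{-k})$. Those of the other factor of $h$ are $O(|p|^{2-k})$, because that factor is supported on $|u|\le|p|$. So the $k$-th derivatives of $h$ are $O(|p|^{2-k})$. Hence $\nabla h$ vanishes on $p=0$ and is globally Lipschitz.

Let $K_0$ be a Lipschitz constant for the gradient of

$$
W=P(p,q)+h(p,u,q)-h(q,v,p).
$$

Set

$$
\Theta(p,u)=(p-u)_+^2+(-p-u)_+^2-2p_+^2,
$$

$$
\psi=pv-qu+W+K_0\big(\Theta(p,u)-\Theta(q,v)\big).
$$

The gradient of $\psi$ is Lipschitz. Let $K\ge\max\{1,4K_0\}$ bound its Lipschitz constant in the original coordinates.

*Property 1* holds because $P(q,p)=-P(p,q)$.

*Property 2.* We bound the second derivative of $\psi$ in a direction $(\dot p,\dot u)$, at almost every point. The term $pv-qu$ contributes nothing.

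- On $\{u>|p|\}$, the function $W$ does not depend on $u$, and $\Theta(p,u)=-2p_+^2$. The second derivative is at least $-5K_0\dot p^2$.
- On $\{u<|p|\}$, one of $p-u$ and $-p-u$ is positive. The second derivative of $\Theta$ is then at least $2(\dot u\mp\dot p)^2-4\dot p^2\ge\dot u^2-6\dot p^2$. That of $W$ is at least $-K_0(\dot p^2+\dot u^2)$. The total is at least $-7K_0\dot p^2$.

Thus $\psi+4K_0p^2$ has a positive semidefinite Hessian in $(p,u)$ almost everywhere. Its gradient is Lipschitz, so mollification shows that it is convex in $(p,u)$ for every $(q,v)$.

*Property 3.* At $p=q=0$ and $u,v\ge0$, the gradients of $W$ and of both $\Theta$ terms vanish. What remains is the gradient of $pv-qu=X_1Y_2-X_2Y_1$.

*Property 4.* We have $\partial/\partial X_2=\partial_u-\partial_p$. At $u=v=0$, this operator maps

$$
pv-qu\mapsto-q,\qquad P\mapsto q-pA,\qquad h(p,u,q)\mapsto pA,\qquad \Theta(p,u)\mapsto-4p_++4p_+.
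$$

It maps $h(q,v,p)$ and $\Theta(q,v)$ to zero. The contributions sum to zero. The claim for $Y_2$ follows from property 1. ∎

Suppose the coordinates of $z=(x,y)\in\mathbb R^N\times\mathbb R^N$ are partitioned into *levels* $1,2,\dots$. Following Carmon et al. (2020), call $f$ a *zero-chain* if, whenever $z$ vanishes on all levels $\ge i$, the gradient $\nabla f(z)$ vanishes on all levels $\ge i+1$. The next lemma, proved in Appendix A, says that a method uncovers only one level per query.

**Lemma 6.** *Let $f$ be a zero-chain satisfying (1) on $\mathbb R^N\times\mathbb R^N$ with constants $(3L/4,\beta/2)$. Suppose it is $\mu_x$-strongly convex and $\mu_y$-strongly concave, where $\mu_x,\mu_y\ge0$. Fix $T$ and $\varepsilon>0$, and let $d$ be sufficiently large. For every $T$-query method there are matrices $\mathsf U,\mathsf V\in\mathbb R^{d\times N}$ with orthonormal columns and an $(L,\beta)$-game $F$, with moduli $\mu_x,\mu_y$, such that:*

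*(i) On the unit balls, the value and gradient of $F$ are within $\varepsilon$ of those of*

$$
f(\mathsf U^\top x,\mathsf V^\top y)+\tfrac{\mu_x}2\|x-\mathsf U\mathsf U^\top x\|^2-\tfrac{\mu_y}2\|y-\mathsf V\mathsf V^\top y\|^2.
$$

*(ii) When the method is run on $F$, with probability at least $1/2$ the part of $(\mathsf U^\top\hat x,\mathsf V^\top\hat y)$ on levels above $T$ has norm at most $\varepsilon$.*

**Proof of Theorem 4.**

*The instance.* Put $m=\lfloor\sqrt{L/\beta}\rfloor$ and $\eta=\beta/(128K)$. The parameters $n\ge2$, $\rho\in(0,1]$, $s,t>0$ and $0\le\mu_x,\mu_y\le\eta/8$ are specified below.

Let $N=2mn$, and divide the indices into $n$ consecutive *periods* of length $2m$. The first $m$ indices of period $j$ form *block* $j$. Let $e_j$ be the indicator of this block divided by $\sqrt m$, and write $X_j=\langle e_j,x\rangle$ and $Y_j=\langle e_j,y\rangle$. Let $\rho_i=\rho$ if $2m$ divides $i$, and $\rho_i=1$ otherwise. Define

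$$
Q(x)=\sum_{i<N}(\rho_ix_i-x_{i+1})^2,\qquad H(x,y)=\sum_{j<n}\psi(\rho X_j,X_{j+1};\rho Y_j,Y_{j+1}),
$$

$$
f(x,y)=\frac L{16}\big(Q(x)-Q(y)\big)+2\mu_x\sum_jX_j^2-2\mu_y\sum_jY_j^2+\eta\big(H(x,y)-tX_1+sY_1\big).
$$

*Smoothness.* The Hessian of $\frac L{16}Q$ has norm at most $L/2$. The $e_j$ are orthonormal and each block enters at most two links, so $\eta\nabla H$ is $(\beta/64)$-Lipschitz. The remaining quadratic terms have Hessian norm at most $\eta/2$. Thus (1) holds with constants $(3L/4,\beta/2)$.

*Convexity.* We use the inequalities

$$
\sum_{j<n}(\rho X_j-X_{j+1})^2\le4m^2Q(x),\qquad \|x\|^2\le4\sum_jX_j^2+8m^2Q(x).\tag{16}
$$

For the first, $(\rho X_j-X_{j+1})^2$ is at most the sum of $(\rho x_i-x_{i+2m})^2$ over $i$ in block $j$. Each $\rho x_i-x_{i+2m}$ is a combination of $2m$ consecutive differences from $Q$, with coefficients in $(0,1]$. Each difference is used at most $2m$ times, so Cauchy–Schwarz gives the claim.

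For the second, let $Q_j$ be the part of $Q$ inside period $j$. For $i$ in that period, $(x_i-X_j/\sqrt m)^2\le2mQ_j$. Hence $x_i^2\le2X_j^2/m+4mQ_j$, and we sum over $i$.

By property 2, $\eta H+\eta K\sum_j(\rho X_j-X_{j+1})^2$ is convex in $x$. We have $4m^2\eta K\le L/32$ and $4m^2\mu_x\le L/32$. So, by (16), the quadratic form

$$
\frac L{16}Q(x)+2\mu_x\sum_jX_j^2-\eta K\sum_{j<n}(\rho X_j-X_{j+1})^2-\frac{\mu_x}2\|x\|^2
$$

is nonnegative, and hence convex. Therefore $f$ is $\mu_x$-strongly convex in $x$. By property 1, the same argument shows that it is $\mu_y$-strongly concave in $y$.

*The zero-chain property.* Let each block be one level, and let every other index be a level of its own. Order the levels from left to right, and put $x_i$ and $y_i$ in the same level. Each period then has $m+1$ levels.

Suppose $z$ vanishes on all levels $\ge i$. The gradients of the quadratic and linear terms are supported on levels $\le i$. If block $j$ has level $\ge i$, then $X_k=Y_k=0$ for all $k\ge j$. The link to its left exerts no force on it, by property 4. Neither does the link to its right, since $\nabla\psi(0)=0$. Thus $f$ is a zero-chain.

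*A reference point.* Let $\xi$ equal $\rho^{j-1}/\sqrt m$ throughout period $j$, and set $z^\circ=(s\xi,t\xi)$. Then $\nabla Q(\xi)=0$, and link $j$ is evaluated at $(s\rho^j,s\rho^j;t\rho^j,t\rho^j)$. Property 3 gives

$$
\begin{aligned}
\nabla_xf(z^\circ)&=\big(4\mu_xs-\eta t(1-\rho^2)\big)\sum_j\rho^{j-1}e_j-\eta t\rho^{n+1}e_n,\\
\nabla_yf(z^\circ)&=-\big(4\mu_yt-\eta s(1-\rho^2)\big)\sum_j\rho^{j-1}e_j+\eta s\rho^{n+1}e_n.
\end{aligned}\tag{17}
$$

Let $F$ be the game given by Lemma 6, and put $Z^\circ=(s\mathsf U\xi,t\mathsf V\xi)$.

*Part (a).* Suppose $T\ge m$. Choose

$$
\mu_x=\mu_y=0,\qquad\rho=1,\qquad n=\lceil T/m\rceil+1,\qquad s=t=1/\sqrt{2n}.
$$

Then $Z^\circ$ is feasible and block $n$ has level above $T$. On the event in Lemma 6(ii), convexity, concavity and (17) give

$$
\begin{aligned}
\operatorname{gap}(\hat x,\hat y)&\ge\langle\nabla_xF(Z^\circ),\hat x-s\mathsf U\xi\rangle-\langle\nabla_yF(Z^\circ),\hat y-t\mathsf V\xi\rangle\\
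&\ge\eta t(s-\varepsilon)+\eta s(t-\varepsilon)-4\varepsilon.
\end{aligned}
$$

For small $\varepsilon$ this is at least $\eta/(2n)\ge\eta m/(6T)\ge c\sqrt{L\beta}/T$.

For the other term, take $N=T+1$, make each index its own level, and apply Lemma 6 to the classical function

$$
\frac L{16}\Big[(x_1-N^{-1/2})^2+\sum_{i<N}(x_i-x_{i+1})^2\Big].
$$

Its minimum on the unit ball is zero, and its value is at least $\frac L{16N}(N^{-1/2}-x_N)^2$. This gives a gap of at least $cL/T^2$ for every $T$. When $T<m$, we have $L/T^2\ge\sqrt{L\beta}/T$. Taking the harder of the two instances proves (a).

*Part (b).* Choose $\rho,s,t$ so that

$$
1-\rho^2=\frac{4\sqrt{\mu_x\mu_y}}\eta\le\frac12,\qquad\frac st=\sqrt{\frac{\mu_y}{\mu_x}},\qquad s^2+t^2=\frac{1-\rho^2}8.
$$

The coefficients of both sums in (17) vanish. As $n\to\infty$ and $\varepsilon\to0$, we therefore have $\|\nabla F(Z^\circ)\|\to0$ and $\|Z^\circ\|\to1/2$. Strong monotonicity gives

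$$
\|z^*-Z^\circ\|\le\|\nabla F(Z^\circ)\|/\min\{\mu_x,\mu_y\}\to0.
$$

Let $k=\lceil T/m\rceil$. All periods after the $k$-th have levels above $T$, and the norm of $z^\circ$ on them tends to $\rho^k/2$. Fix $n$ large and $\varepsilon$ small. On the event in Lemma 6(ii), we get $\|\hat z-z^*\|\ge\frac12\rho^k\|z^*\|$. Finally,

$$
\rho^k\ge e^{-(1-\rho^2)k}\ge e^{-1/2}\exp\Big(-\frac{4T\sqrt{\mu_x\mu_y}}{\eta m}\Big),
$$

and $\eta m\ge c\sqrt{L\beta}$. ∎

**Remark:** The function $f$ can be written as a separable convex-concave part plus an $O(\beta)$-smooth convex-concave part. Methods with a separate oracle for each part achieve the additive rate (Jin et al., 2022). There is no contradiction. Both parts contain $\eta K\sum_j(\rho X_j-X_{j+1})^2$, with opposite signs, so each reveals the next block while their sum does not.

## 3. Conclusions and Open Problems

The dimension-free first-order rate for $(L,\beta)$-games is $\Theta(L/T^2+\sqrt{L\beta}/T)$. It is attained by uncoupled players through a variation bound, and neither coordination nor randomization improves it. General coupling is therefore strictly harder than bilinear coupling.

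Three questions remain. First, Lemma 6 uses a very large dimension, and the smallest dimension in which the lower bound holds is unknown. Second, Algorithm 1 needs $L$ and $\beta$, and we do not know whether uncoupled players can attain (4) when $\mu_x$ and $\mu_y$ are very different. Third, Appendix B loses a small power of $\log T$ in general-sum games. It would be interesting to remove this factor while keeping the square-root dependence on $L$.

## Appendix A: Proof of Lemma 6

We first make the function insensitive to tiny values of the undiscovered coordinates. We then apply the random rotation argument of Woodworth and Srebro (2016).

*Flattening.* The function $\bar f=f-\frac{\mu_x}2\|x\|^2+\frac{\mu_y}2\|y\|^2$ is a convex-concave zero-chain. Let $\Lambda$ be the number of levels, and let $\Pi_i$ set all levels above $i$ to zero. Put $f_i=\bar f\circ\Pi_i$ and $h_i=f_{i+1}-f_i$.

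By the zero-chain property, $h_i$ and $\nabla h_i$ vanish at $\Pi_{i-1}z$. Hence

$$
|h_i(z)|=O(\|z-\Pi_{i-1}z\|^2),\qquad\|\nabla h_i(z)\|=O(\|z-\Pi_{i-1}z\|).\tag{18}
$$

In this appendix, implied constants may depend on $L$ and $N$.

For a large parameter $\nu$, set $r=e^{-2\nu}/\sqrt{2N}$. Let $\omega_i(z)$ be the distance from $z-\Pi_{i-1}z$ to the cube $[-r,r]^{2N}$. Then $\omega_1\ge\omega_2\ge\cdots$ and $\|z-\Pi_{i-1}z\|\le\omega_i+e^{-2\nu}$. Where $\omega_i>0$, its gradient is locally Lipschitz, with $\|\nabla\omega_i\|\le1$ and $\|\nabla^2\omega_i\|\le1/\omega_i$ almost everywhere.

Fix a smooth nondecreasing function $\chi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\chi(\omega)=\chi_0(2+\nu^{-1}\log\omega)$, with $\chi(0)=0$. This function varies only on $[e^{-2\nu},e^{-\nu}]$, where $\chi'=O(1/(\nu\omega))$ and $\chi''=O(1/(\nu\omega^2))$. Define

$$
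\tilde f=f_1+\sum_{i=1}^{\Lambda-1}\chi(\omega_i)\,h_i.
$$

This function has three properties.

First, $\tilde f-\bar f=\sum_i(\chi(\omega_i)-1)h_i$. By (18), this difference and its gradient tend to zero uniformly as $\nu\to\infty$.

Second, the product rule and (18) give, almost everywhere,

$$
\nabla^2\tilde f=\nabla^2f_1+\sum_i\chi(\omega_i)(\nabla^2f_{i+1}-\nabla^2f_i)+\mathcal E,\qquad\|\mathcal E\|\le\varepsilon_\nu=O(1/\nu).
$$

The numbers $\chi(\omega_i)$ lie in $[0,1]$ and are nonincreasing in $i$. So the main term is a convex combination of the matrices $\nabla^2f_i$, each of which obeys the same block bounds as the Hessian of $\bar f$.

Third, suppose that all coordinates of $z$ on levels $\ge i$ are smaller than $r$ in absolute value. Near $z$, the terms $\chi(\omega_j)h_j$ with $j\ge i$ vanish, and the other terms do not depend on levels above $i$. Thus

$$
\tilde f=\tilde f\circ\Pi_i\quad\text{in a neighborhood of }z.\tag{19}
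$$

Now set

$$
F(x,y)=\tilde f(\mathsf U^\top x,\mathsf V^\top y)+\frac{\mu_x+\varepsilon_\nu}2\|x\|^2-\frac{\mu_y+\varepsilon_\nu}2\|y\|^2.
$$

By the second property, almost everywhere,

$$
\mu_xI\preceq\nabla^2_{xx}F\preceq(3L/4+2\varepsilon_\nu)I,\qquad\|\nabla^2_{xy}F\|\le\beta/2+\varepsilon_\nu,
$$

and the analogous bounds hold for $-\nabla^2_{yy}F$. Fix $\nu$ large. Since $\nabla F$ is locally Lipschitz, $F$ is an $(L,\beta)$-game with the required moduli. The first property gives (i). We may also assume $e^{-2\nu}\le\varepsilon$.

*Rotation.* Draw $\mathsf U$ and $\mathsf V$ independently and uniformly, and regard the output as query $T+1$. Consider an auxiliary run in which query $i$ is answered using $\tilde f\circ\Pi_i$ in place of $\tilde f$. In this run, query $i$ depends only on the method's random seed and on the columns of levels below $i$.

Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $d-N$. Its inner product with the query has second moment at most $1/(d-N)$. By Chebyshev's inequality and a union bound, with probability at least

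$$
1-\frac{2N(T+1)}{r^2(d-N)},
$$

every query $i\le T+1$ has all its coordinates on levels $\ge i$ smaller than $r$ in absolute value. This probability is at least $1/2$ for large $d$.

On this event, (19) and induction show that the true run coincides with the auxiliary run. The output then has norm at most $r\sqrt{2N}\le\varepsilon$ on levels above $T$. By averaging, some fixed pair $\mathsf U,\mathsf V$ has this property with probability at least $1/2$ over the seed. ∎

## Appendix B: An Extension to General-Sum Games

Consider $k$ players with closed convex decision sets in the unit ball. Each player's cost is convex in its own decision. Its gradient in that decision has norm at most $G$, is $L$-Lipschitz in that decision, and is $\beta$-Lipschitz in the concatenated decisions of the others.

For such games, Farina et al. (2022) obtained regret logarithmic in $T$ and linear in the smoothness constant. Constant regret is now known for finite games, where costs are linear in a player's own decision (Liu et al., 2026; Abbadi et al., 2026). Our concern is the dependence on $L$.

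The regrets may now have a negative sum, so they no longer bound the movement. We borrow from Soleymani et al. (2025) the idea of slowing down a player who is doing well. For a horizon $T\ge1$, put

$$
J=\log_2T+2,\qquad\bar\beta=\beta\sqrt{kJ},\qquad m=2\max\Big\{1,\sqrt{L/\bar\beta}\Big\}.
$$

Each player runs Algorithm 1, starting with $\ell=2\bar\beta m^2$. After round $\tau$, it divides time into phases. A phase is completed when the player's own $\mathrm{MOV}$ within it reaches $7000/m$. The player doubles $\ell$ in the next round and starts a new phase after that round.

**Theorem 7.** *Under these dynamics, every player's regret over rounds $0,\dots,T$ is*

$$
O\Big(G+\bar\beta+\sqrt{L(G+\bar\beta)}\Big).
$$

**Proof.** Condition (5) holds with $\Delta=2\bar\beta$, since initially $\ell=8\max\{L,\bar\beta\}$. By (10), rounds $0,\dots,\tau$ contribute at most

$$
2G+\sum_{t\ge1}\min\{2G,C\ell/t^2\}=O(G+\sqrt{G\ell}).
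$$

Let $\lambda=2\bar\beta m$, so that phase $j\ge0$ has $\lambda_t=2^j\lambda$.

We first count the phases. By (14), $\delta_t\le4\beta\sqrt k/m$ after round $\tau$, so $m^3\delta_t^2\le2\lambda^2$. Comparing with a minimizer of any one cost shows that the regret of a phase is at least $-2\Delta T\ge-\lambda T$. If phase $j$ is completed, Lemma 3 therefore gives

$$
-\lambda T\le(1100-3500)\,2^j\lambda+450\lambda T.
$$

Hence $2^j<T$, and each player has at most $J$ phases.

By (14), one round adds at most $8/m$ to the movement. Each player's total movement after round $\tau$ is thus at most $7016J/m$. So each player faces total variation at most $7016\bar\beta^2/m$, and the variation terms of Lemma 3 sum to $O(\lambda)$ over all its phases.

It remains to sum the other terms. By Lemma 3 and (10), a completed phase $j$ and the doubling round after it contribute at most

$$
(1100-3500+53)\,2^j\lambda\le-1100\cdot2^{j+1}\lambda.
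$$

An unfinished phase $j$ contributes at most $1100\cdot2^j\lambda$. If $j\ge1$, the preceding phase cancels this amount. The regret after round $\tau$ is therefore $O(\lambda)=O\big(\bar\beta+\sqrt{L\bar\beta}\big)$. Adding the initial rounds completes the proof. ∎
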